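\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{assum}{Assumption}
\newtheorem{problem}[assum]{Problem}
\newtheorem{remark}[assum]{Remark}
\newtheorem{theorem}[assum]{Theorem}
\newtheorem{coro}[assum]{Corollary}
\newtheorem{lemma}[assum]{Lemma}

\title{A sharp sampling-time threshold for sensitivity-based reachability from Jacobian bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sensitivity-based reachability analysis needs guaranteed bounds on the sensitivity matrix. This paper studies how well they can be derived from an $n\times n$ interval matrix containing the Jacobian. The answer depends on the horizon $T^*$ up to which this matrix imposes a single sign pattern on the sensitivity. We first show that $n^2$ matrix exponentials determine $T^*$ and that $2n^2$ of them give the best possible bounds at every sampling time $T\le T^*$. For strictly triangular rational interval matrices, this takes polynomial time. We then show, for the same class, that once $T$ may exceed $T^*$ by any fixed fraction, no polynomial-time algorithm can decide sign-stability or approximate the width of the best bounds within any constant factor, unless P${}={}$NP. Under the Unique Games Conjecture, and with no restriction on $T^*$, it is also hard to tell whether interval arithmetic is nearly exact or off by an arbitrarily large constant factor. Finally, we prove the sign-stability that Meyer, Coogan and Arcak observed numerically in their traffic network, for any number of links.
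\end{abstract}

\begin{IEEEkeywords}
Uncertain systems, Computational complexity.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{nterval} reachability analysis encloses the successors of a set of initial states in a box. It is used when many enclosures must be computed cheaply, as in the construction of finite abstractions~\cite{CA}. If no entry of the sensitivity matrix changes sign over the initial interval, the smallest such box is obtained from at most $2n$ simulations~\cite{Xue}. Meyer, Coogan and Arcak~\cite{MCA} extend this method to every system with bounded sensitivity, and identify the computation of the sensitivity bounds as its main difficulty.

The available methods for this step are either inaccurate, unguaranteed or expensive. Interval arithmetic on Jacobian bounds~\cite{Althoff} is guaranteed but conservative, and sampling with falsification~\cite{MCA} carries no guarantee. The later method of~\cite{MA} is guaranteed and arbitrarily accurate, but needs second-order bounds and a grid whose size is exponential in $n$. On the negative side, enclosing the cube~\cite{KKMN} or the exponential~\cite{Gold} of an interval matrix to a prescribed additive accuracy is NP-hard. These results do not say at which sampling times the difficulty begins, nor whether a constant factor is achievable.

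This paper presents three contributions.
1) Section~\ref{sec within} characterizes the sign-stability horizon $T^*$ of an interval Jacobian and gives the exact sensitivity bounds for $T\le T^*$. The closest earlier results concern the inverse of a constant interval matrix. Rohn~\cite{Rohn} bounds a sign-stable inverse using $2n^2$ vertex matrices, and vertex tests for inverse M-matrices are studied in~\cite{Hladik,Garloff}. We borrow the form of these vertices and show that they also control all time-varying Jacobians.
2) Section~\ref{sec beyond} contains the main lower bound: for every fixed $\eta>0$, constant-factor approximation is NP-hard at $T=1$ even when $T^*\ge1-\eta$. The same threshold holds for the reachable interval of a cubic system, whatever method is used to compute it.
3) Section~\ref{sec ia} shows, under the Unique Games Conjecture and with $T^*$ unrestricted, that it is hard to guarantee any fixed relative improvement on interval arithmetic, even on instances where it is very conservative.
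Section~\ref{sec traffic} then applies the first result to the traffic network of~\cite{MCA}.

\section{Problem formulation}
Inequalities and absolute values of matrices are entrywise, $e_i$ is the $i$th unit vector and $\one$ is the vector of ones. An interval matrix is a set $\A=\{A_c+\Theta~|~|\Theta|\le\Delta\}$. We call it \emph{triangular} if $A_c$ and $\Delta$ are rational and strictly lower triangular.

Consider the system
\begin{equation}\label{eq sys}
\dot x=f(t,x),\qquad x(0)=x_0\in X_0,
\end{equation}
where $f$ is continuously differentiable and $X_0\subseteq\R^n$ is an interval. Constant uncertain parameters are treated as states with zero derivative. The trajectories are denoted by $\Phi(t;x_0)$ and their sensitivity by $s^x(t;x_0)=\partial\Phi(t;x_0)/\partial x_0$.

The sensitivity is \emph{sign-stable at time $T$} if no entry of $s^x(T;\cdot)$ takes both signs on $X_0$. Each $\Phi_i(T;\cdot)$ then attains its extrema at two opposite vertices of $X_0$, selected by the signs in row $i$~\cite{Xue}. Otherwise, \cite[Theorem~8]{MCA} enlarges the resulting interval using a \emph{compensation coefficient} for each sensitivity bound $[\underline s,\overline s]$. Its magnitude is $\min(-\underline s,\overline s)$ if $\underline s<0<\overline s$, and zero otherwise.

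As in \cite[Assumption~12]{MCA}, we start from Jacobian bounds.

\begin{assum}\label{as jac}
We have $\partial f(t,x)/\partial x\in\A$ for all $t\ge0$ and all $x$ in an invariant set containing $X_0$.
\end{assum}

For a measurable $A(\cdot)$ with values in $\A$, let $S$ solve
\begin{equation}\label{eq S}
\dot S=A(t)S,\qquad S(0)=I.
\end{equation}
Let $H_{ij}(T)$ be the smallest closed interval containing $S_{ij}(T)$ for all such $A(\cdot)$. The sensitivity solves (\ref{eq S}), so Assumption~\ref{as jac} gives $s^x_{ij}(T;x_0)\in H_{ij}(T)$.

\begin{problem}\label{pb}
Given $\A$ and $T>0$, enclose the intervals $H_{ij}(T)$ as tightly as possible, and decide whether any of them has $0$ in its interior.
\end{problem}

The next lemma shows that no better bounds follow from Assumption~\ref{as jac}. When $X_0$ has nonempty interior, it also shows that all systems satisfying this assumption are sign-stable at time $T$ if and only if no $H_{ij}(T)$ has $0$ in its interior.

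\begin{lemma}\label{lem real}
Let $X_0$ have nonempty interior. For all $i,j$ and $\delta>0$, there is a smooth system satisfying Assumption~\ref{as jac} for which $s^x_{ij}(T;\cdot)$ takes values on $X_0$ within $\delta$ of both endpoints of $H_{ij}(T)$.
\end{lemma}
\begin{proof}
Take $x^1,x^2\in X_0$ that differ in every coordinate, and set $y^\nu(t)=e^{tA_c}x^\nu$ for $\nu=1,2$. By analyticity, the set $Z$ of times in $[0,T]$ at which a coordinate of $y^1-y^2$ vanishes is finite. Since $S(T)$ depends continuously on $A(\cdot)$ in $L^1$, the two endpoints are approached within $\delta$ by choices $A_c+\Theta^\nu(t)\in\A$ with $\Theta^\nu$ smooth and compactly supported in $(0,T)\setminus Z$. There is $r>0$ such that $|y^1_l-y^2_l|>2r$ on both supports, for all $l$.

Choose a smooth $\psi$ supported in $[-r,r]$ with $\psi(0)=0$, $\psi'(0)=1$ and $|\psi'|\le1$, and define
\[
f_k(t,x)=(A_cx)_k+\sum_{\nu,l}\Theta^\nu_{kl}(t)\,\psi(x_l-y^\nu_l(t)).
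\]
For each $l$ at most one $\nu$ contributes, so the Jacobian lies in $\A$. Each $y^\nu$ is a trajectory, along which the Jacobian equals $A_c+\Theta^\nu(t)$.
\end{proof}

\section{Exact bounds within the horizon}\label{sec within}

\subsection{Vertex matrices}
In view of Section~\ref{sec traffic}, we work here with the more general family
\begin{equation}\label{eq fam}
\A=\{A_c+U\Theta V~|~|\Theta|\le\Delta\}
\end{equation}
and with $G(t)=VS(t)U$, where $U$ and $V$ are fixed matrices. Interval matrices correspond to $U=V=I$, for which $G=S$.

A pattern $\Sigma=(\sigma_{ij})$ of signs $\pm1$ is \emph{valid on $[0,T]$} if $\sigma_{ij}G_{ij}(t)\ge0$ for all $i,j$, all $t\in[0,T]$ and all measurable $\Theta(\cdot)$ with $|\Theta|\le\Delta$. The \emph{sign-stability horizon} is
\[
T^*(\A)=\sup\{T\ge0~|~\text{some pattern is valid on }[0,T]\}.
\]
For an interval matrix, $S(t)=I+\int_0^tA+O(t^2)$, so $T^*>0$ whenever no off-diagonal interval contains $0$.

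Given $\Sigma$, define $\Theta^{ij}_{kl}=\sigma_{ik}\Delta_{kl}\sigma_{lj}$ and
\[
g^\pm_{ij}(t)=\big[V\exp\big(t(A_c\pm U\Theta^{ij}V)\big)U\big]_{ij}.
\]
Let $h_{ij}=g^-_{ij}$ if $\sigma_{ij}=1$ and $h_{ij}=-g^+_{ij}$ if $\sigma_{ij}=-1$.

\begin{theorem}\label{th vertex}
A pattern $\Sigma$ is valid on $[0,T]$ if and only if $h_{ij}\ge0$ on $[0,T]$ for all $i,j$. In this case, for each $t\le T$, the minimum and maximum of $G_{ij}(t)$ over all $\Theta(\cdot)$ are $g^-_{ij}(t)$ and $g^+_{ij}(t)$.
\end{theorem}
\begin{proof}
The condition is necessary because the constant matrices $\pm\Theta^{ij}$ are admissible.

For the converse, let $\hat G$ correspond to a constant $\hat\Theta$. Variation of constants gives
\begin{equation}\label{eq duh}
G(t)-\hat G(t)=\int_0^t\hat G(t-s)\big(\Theta(s)-\hat\Theta\big)G(s)\,ds.
\end{equation}
With $\hat\Theta=\pm\Theta^{ij}$, entry $(i,j)$ becomes
\begin{multline}\label{eq key}
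\pm\big(g^\pm_{ij}(t)-G_{ij}(t)\big)=\\
\sum_{k,l}\int_0^t\big[\sigma_{ik}\hat G_{ik}(t-s)\big]\,w_{kl}(s)\,\big[\sigma_{lj}G_{lj}(s)\big]\,ds,
\end{multline}
where $w_{kl}=\Delta_{kl}\mp\sigma_{ik}\sigma_{lj}\Theta_{kl}\in[0,2\Delta_{kl}]$.

Let $M$ bound all entries of $G$ on $[0,T]$, uniformly in $\Theta(\cdot)$. Let $E(t)$ be the supremum of $\max(0,-\sigma_{ij}G_{ij}(s))$ over all $i,j$, all $s\le t$ and all $\Theta(\cdot)$. This function is bounded and nondecreasing. The product of the two brackets in (\ref{eq key}) is at least $-M(E(t-s)+E(s))$. If the sign $\pm$ is chosen opposite to $\sigma_{ij}$, the left side of (\ref{eq key}) is $\sigma_{ij}G_{ij}(t)-h_{ij}(t)$. Since $h_{ij}\ge0$, we obtain
\[
E(t)\le4M\Big(\sum_{k,l}\Delta_{kl}\Big)\int_0^tE(s)\,ds.
\]
Gronwall's inequality gives $E=0$, so $\Sigma$ is valid.

For a valid pattern, the right side of (\ref{eq key}) is nonnegative for both signs. Hence $g^-_{ij}\le G_{ij}\le g^+_{ij}$, and the bounds are attained at $\pm\Theta^{ij}$.
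\end{proof}

\begin{remark}
For interval matrices, all $2n^2$ vertices can be needed. Let $n\ge3$, let every entry of $\A$ be $[-2,-1]$ and let $T$ be small. Then $\Sigma=2I-\one\one^\top$ and both brackets in (\ref{eq key}) are positive for $0<s<t\le T$. Each extremizer is therefore unique almost everywhere, and the matrices $\pm\Theta^{ij}$ are all distinct.
\end{remark}

\subsection{Computation of the horizon}
No search over patterns is needed. Let $\sigma^c_{ij}$ be the sign of the first nonzero number among $(VA_c^kU)_{ij}$, $k=0,\dots,n-1$, and let $\sigma^c_{ij}=1$ if they all vanish.

\begin{lemma}\label{lem pattern}
If some pattern is valid on $[0,T]$ with $T>0$, then so is $\Sigma^c$.
\end{lemma}
\begin{proof}
Let $\Sigma$ be valid, let $\hat G(t)=Ve^{tA_c}U$, and let $Z$ be the set of entries where $\hat G$ vanishes identically. Outside $Z$, the sign of $\hat G_{ij}(t)$ for small $t>0$ is $\sigma^c_{ij}$ by the Cayley--Hamilton theorem, so $\sigma_{ij}=\sigma^c_{ij}$. It remains to show that $G$ vanishes on $Z$ for every $\Theta(\cdot)$.

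For $(i,j)\in Z$, the choice $\Theta=0$ minimizes $\sigma_{ij}G_{ij}(T)$, so its first variation is zero. By (\ref{eq duh}), this means that $\hat G_{ik}(T-s)\hat G_{lj}(s)=0$ on $[0,T]$ whenever $\Delta_{kl}>0$. Analyticity then gives $(i,k)\in Z$ or $(l,j)\in Z$. Thus (\ref{eq duh}) with $\hat\Theta=0$ is a homogeneous linear integral equation for the entries of $G$ in $Z$, and they vanish by Gronwall's inequality.
\end{proof}

\begin{coro}\label{cor exact}
For an interval matrix $\A$ and $\Sigma=\Sigma^c$,
\[
T^*(\A)=\inf\{t\ge0~|~h_{ij}(t)<0\text{ for some }i,j\},
\]
with $\inf\emptyset=\infty$. For finite $T\le T^*(\A)$, we have $H_{ij}(T)=[g^-_{ij}(T),g^+_{ij}(T)]$, and at most $2n$ simulations give the smallest interval containing $\Phi(T;X_0)$ for any system satisfying Assumption~\ref{as jac}. If $\A$ is triangular and $T$ is rational, testing $T\le T^*(\A)$ and computing these sensitivity bounds exactly take polynomial time.
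\end{coro}
\begin{proof}
The first claims follow from Theorem~\ref{th vertex}, Lemma~\ref{lem pattern} and~\cite{Xue}. In the triangular case, the $g^\pm_{ij}$ are rational polynomials of degree less than $n$, computable in polynomial time. Their signs on $[0,T]$ are decided by real root isolation.
\end{proof}

\section{Lower bounds beyond the horizon}\label{sec beyond}
We now show that the condition $T\le T^*$ cannot be relaxed by any fixed fraction. The construction joins two blocks that are sign-stable at all times by long chains of integrators. The blocks select labels for the two sides of a constraint satisfaction problem, and the chains keep their interaction negligible until just before the sampling time.

\subsection{Selectors and channels}
Fix integers $d,m\ge1$ and set $\lambda=1/(8m)$. The \emph{selector} of a set $N$ with $|N|\le m$ has a root state $o$, with $\dot o=0$, and one binary tree for each $\mu\in N$. Writing $z^\mu_\emptyset=o$, its dynamics for each binary word $w$ of length less than $d$ are
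\begin{equation}\label{eq sel}
\begin{aligned}
\dot c^\mu_w&=\lambda z^\mu_w,&\dot z^\mu_{w0}&=\lambda(c^\mu_w-r^\mu_w),\\
\dot r^\mu_w&=\lambda\theta^\mu_w(t)z^\mu_w,\quad&\dot z^\mu_{w1}&=\lambda r^\mu_w,
\end{aligned}
\end{equation}
where $\theta^\mu_w(t)\in[0,1]$. Each $\theta^\mu_w$ occurs once, so (\ref{eq sel}) defines a triangular interval matrix. Its \emph{leaves} are the states $z^\mu_a$ with $a\in\{0,1\}^d$. Let $P(s)$ denote its transition matrix from time $0$ to time $s$.

\begin{lemma}\label{lem sel}
The selector has the following properties.
\begin{enumerate}
\item Each entry of $P(s)$ is either always nonnegative or always nonpositive, over all $s$ and $\theta(\cdot)$. Moreover, $P(s)e_o\ge0$.
\item The entry of $P(s)e_o$ at the leaf $z^\mu_a$ is $\xi^\mu_a(s)(\lambda s)^{2d}/(2d)!$, where each $\xi^\mu(s)$ is a probability vector on $\{0,1\}^d$. Every family of point masses is obtained from a constant $\theta$.
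\item $\|P(s)e_p-e_p\|_1\le s/2$ for all states $p$ and $s\in[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Omit the index $\mu$. The derivatives of $r_w$ and $c_w-r_w$ are nonnegative multiples of $z_w$. By induction down the tree, a unit initial condition at $o$, at a $z$-state or at a $c$-state keeps all states nonnegative. A unit initial condition at $r_w$ gives $z_{w1}=\lambda s$ and $z_{w0}=-\lambda s$, and the two subtrees inherit these signs. This proves 1).

Next, $\ddot z_{w0}+\ddot z_{w1}=\lambda^2z_w$. Starting from $e_o$, the leaves of each tree thus sum to $(\lambda s)^{2d}/(2d)!$. A constant $\theta_w\in\{0,1\}$ makes one chosen child vanish, which proves 2).

Finally, the columns of the system matrix have $1$-norm at most $2m\lambda=1/4$. Then 3) follows from $e^{s/4}-1\le s/2$.
\end{proof}

Our system has a \emph{front block} $x^F$, which is a selector with root $o$, and a \emph{back block} $x^B$, whose interval matrix is the transpose of a selector with root $o'$. For fixed $t$, the transition matrix of the back block from $s'$ to $t$ is $\tilde P(t-s')^\top$, where $\tilde P$ is the transition matrix of that selector driven by $\theta(t-\cdot)$. Lemma~\ref{lem sel} therefore applies to $\tilde P$.

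A \emph{channel} of order $k\ge2$, gain $\gamma$ and vectors $(u,v)$ consists of new states $\chi_1,\dots,\chi_{k-1}$ with $\dot\chi_1=u^\top x^F$ and $\dot\chi_{l+1}=\chi_l$. It adds the term $\gamma\,k!\,\chi_{k-1}v$ to $\dot x^B$. For a front state $p$ and a back state $q$, the entry $S_{qp}(t)$ is the sum over all channels of
\begin{equation}\label{eq chan}
\gamma\iint\kappa_k\,\big(u^\top P(s)e_p\big)\big(v^\top\tilde P(t-s')e_q\big)\,ds\,ds',
\end{equation}
where $\kappa_k=k(k-1)(s'-s)^{k-2}$ and the integral is over $0\le s\le s'\le t$. We will use the Dirichlet integral
\begin{equation}\label{eq dir}
\iint\kappa_k\,\frac{s^i}{i!}\,\frac{(t-s')^j}{j!}\,ds\,ds'=\frac{k!\,t^{k+i+j}}{(k+i+j)!}.
\end{equation}

\subsection{Sensitivity bounds}
An instance of \emph{Label Cover} is a bipartite graph with sides $N_1,N_2$, with $m$ edges and no isolated vertex, together with a relation $C_e\subseteq\{1,\dots,R\}^2$ for each edge $e$. Its value $\val$ is the largest fraction of these relations satisfied by a labeling of the vertices. For every $\delta\in(0,1)$ there is $R$ such that distinguishing $\val=1$ from $\val\le\delta$ is NP-hard~\cite{ALMSS,Raz}.

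\begin{theorem}\label{th hard}
Fix rational $\varepsilon,\eta\in(0,1)$. Given a triangular interval matrix $\A$ with $T^*(\A)\ge1-\eta$ and a rational $\rho>0$, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item[(a)] no $H_{ij}(1)$ has $0$ in its interior, and $H_{n1}(1)\subseteq[0,\varepsilon\rho]$;
\item[(b)] $H_{n1}(1)\supseteq[-\rho,\rho]$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Encoding.} Take a Label Cover instance with $\delta=\varepsilon/22$ and fix $d$ with $2^{d-1}\ge R$. Let the first bit of $a\in\{0,1\}^d$ encode a sign $\mathrm{sg}(a)$, and let the remaining bits encode a label $\ell(a)$, with every label represented. Set $M_e(a,b)=\mathrm{sg}(a)$ if $(\ell(a),\ell(b))\in C_e$, and $M_e(a,b)=0$ otherwise. For all probability vectors $\xi^\mu,\zeta^\nu$,
\begin{equation}\label{eq pay}
\Big|\sum_{e=(\mu,\nu)}\sum_{a,b}M_e(a,b)\,\xi^\mu_a\zeta^\nu_b\Big|\le m\,\val,
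\end{equation}
as is seen by drawing the words independently. Both values $\pm m\,\val$ are attained by point masses.

\emph{Construction.} Build the front block on $N_1$ and the back block on $N_2$. Let $W=4^dm$ and
\[
C=m\lambda^{4d}\frac{K!}{(K+4d)!},\qquad L=\Big\lceil\frac{18W}{\delta C}\Big\rceil,
\]
where $K\ge2$ is the least integer for which
\begin{equation}\label{eq K}
\tfrac94W(1-\eta)^{K-2}\le\delta C.
\end{equation}
Connect the blocks by the following channels:
\begin{itemize}
\item $W$ \emph{constraint channels}, one for each edge $e=(\mu,\nu)$ and words $a,b$, of order $K$ and gain $M_e(a,b)$, with $u$ and $v$ the unit vectors of the leaves $z^\mu_a$ and $z^\nu_b$;
\item an \emph{early channel} of order $2$, gain $4\delta C$ and vectors $(\one,\one)$;
\item two \emph{late channels} of order $L$, one with gain $9W$ and vectors $(\one,\one)$, the other with gain $-9W$ and vectors $(e_o,e_{o'})$.
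\end{itemize}
The system is acyclic, so its interval matrix $\A$ is triangular in an ordering with $o$ first and $o'$ last. The numbers $d,\delta,\eta$ are constants and $C\ge m(\lambda/(K+4d))^{4d}$. Hence $K=O(\log(m+1))$ and $L$ is polynomial in $m$, so the construction takes polynomial time.

\emph{Entries other than front to back.} Let $t\le1$. By Lemma~\ref{lem sel}, each of the two factors in parentheses in (\ref{eq chan}) has a fixed sign and magnitude at most $3/2$. It lies in $[1/2,3/2]$ when its vector is $\one$. An entry of $S(t)$ from the front block to a channel, or from a channel to the back block, is a constant times an integral of one such factor against a nonnegative kernel. Its sign is therefore fixed. Entries within a block have fixed signs by Lemma~\ref{lem sel}, and entries within a channel are nonnegative. All other entries vanish, except those from a front state $p$ to a back state $q$.

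\emph{Front-to-back entries.} By (\ref{eq chan}) and (\ref{eq dir}), the constraint channels contribute at most $\frac94Wt^K$ to $|S_{qp}(t)|$. The early channel contributes a value in $[\delta Ct^2,9\delta Ct^2]$.

If $(p,q)\ne(o,o')$, the second late channel contributes nothing, because the root of a selector is constant. The first one contributes at least $\frac94Wt^L$.

If $(p,q)=(o,o')$, the two factors of the first late channel lie in $[1,1+s/2]$ and $[1,1+(t-s')/2]$, and those of the second equal $1$. The difference of the two products lies in $[0,s+(t-s')]$. By (\ref{eq dir}), the late channels together contribute a value in $[0,18W/(L+1)]\subseteq[0,\delta C]$.

The total contribution of the late channels is thus always nonnegative. For $t\le1-\eta$, (\ref{eq K}) shows that the early channel dominates the constraint channels, so $S_{qp}(t)\ge0$. This proves $T^*(\A)\ge1-\eta$. At $t=1$ and for $(p,q)\ne(o,o')$, the first late channel dominates the constraint channels, so $S_{qp}(1)\ge0$.

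\emph{The entry $S_{n1}(1)$.} By Lemma~\ref{lem sel}, (\ref{eq dir}) and (\ref{eq pay}), the constraint channels contribute a value in $[-C\,\val,C\,\val]$, and constant choices of $\theta$ attain both endpoints. The other channels contribute a value in $[\delta C,10\delta C]$. Set $\rho=C/2$. If $\val\le\delta$, then $H_{n1}(1)\subseteq[0,11\delta C]=[0,\varepsilon\rho]$, which gives (a). If $\val=1$, then $S_{n1}(1)$ takes a value at least $C$ and a value at most $-C+10\delta C\le-\rho$, which gives (b).
\end{proof}

\begin{coro}\label{cor hard}
Fix $\eta\in(0,1)$, and consider $T=1$ and triangular $\A$ with $T^*(\A)\ge1-\eta$. Unless P${}={}$NP, no polynomial-time algorithm can do any of the following:
\begin{enumerate}
\item decide whether all systems satisfying Assumption~\ref{as jac} on $X_0=[0,1]^n$ are sign-stable at time $T$;
\item enclose each $H_{ij}(T)$ in an interval whose width is within a constant factor of optimal;
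\item enclose each $H_{ij}(T)$ in an interval whose compensation coefficient is within any finite factor of optimal.
\end{enumerate}
\end{coro}
\begin{proof}
Each task separates (a) from (b): the first by Lemma~\ref{lem real}, the second by taking $\varepsilon$ small, and the third because the optimal coefficient of entry $(n,1)$ is zero in (a) and has magnitude at least $\rho$ in (b).
\end{proof}

\begin{remark}
Case (b) uses only constant matrices. Theorem~\ref{th hard} therefore also holds for the interval exponential $\{e^A~|~A\in\A\}$ studied in~\cite{Gold}, which is the set of state sensitivities of the explicit bilinear system $\dot x=A(p)x$. The hardness is not due to large entries either. Replacing $x_i$ by $\tau^ix_i$ with a small rational $\tau>0$ preserves all signs and makes $\|A\|_\infty\le1$ on $\A$.
\end{remark}

\subsection{Reachable sets}
One might hope to pass the horizon by using $f$ directly instead of bounding its sensitivity. A simpler form of the same delay construction rules this out.

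\begin{theorem}\label{th reach}
Fix rational $\varepsilon,\eta\in(0,1/2)$. Suppose we are given an autonomous cubic vector field, an interval $X_0$ and a triangular $\A$, all rational, such that Assumption~\ref{as jac} holds and $T^*(\A)\ge1-\eta$. It is NP-hard to distinguish $\Phi_n(1;X_0)\subseteq[-\varepsilon,\varepsilon]$ from $\Phi_n(1;X_0)\supseteq[\varepsilon-1,1-\varepsilon]$.
\end{theorem}
\begin{proof}
Let $\varphi(p)$ be an average of monomials $\pm p_ip_jp_k$, each with three distinct indices. H{\aa}stad~\cite{Hastad} shows that it is NP-hard to distinguish whether its maximum on $\{-1,1\}^N$ is at most $\varepsilon/2$ or at least $1-\varepsilon/2$. By multilinearity, the maximum on $[-1,1]^N$ is the same.

Take the least $K\ge2$ for which $\gamma=(1-\eta)^{K-1}\le\varepsilon/(2N)$. Consider the system with $\dot p=0$, two chains of length $K-1$ and a last state $x_n$:
\begin{gather*}
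\dot y_1=\one^\top p+\varphi(p),\qquad\dot y_{l+1}=y_l,\\
\dot z_1=\one^\top p,\qquad\dot z_{l+1}=z_l,\\
\dot x_n=K!\,(y_{K-1}-z_{K-1})+\gamma\one^\top p.
\end{gather*}
Let $X_0=[-1,1]^N\times\{0\}$. On the invariant set $\{|p|\le\one\}$, we have $\partial\dot y_1/\partial p_j\in[0,2]$, and the other Jacobian entries are constant. This defines $\A$.

The entry of $S(t)$ from $p_j$ to $x_n$ is at least $\gamma t-t^K$, which is nonnegative for $t\le1-\eta$. Every other entry comes from at most one path and has a fixed sign. Hence $T^*(\A)\ge1-\eta$. Finally, $\Phi_n(1;x_0)=\varphi(p)+\gamma\one^\top p$ is odd and continuous in $p$, and differs from $\varphi$ by at most $\varepsilon/2$.
\end{proof}

\section{Comparison with interval arithmetic}\label{sec ia}
The guaranteed bounds of \cite[Lemma~13]{MCA} evaluate the exponential series in interval arithmetic. For triangular $\A$ the series terminates, and as the Taylor order grows the bounds at $T=1$ converge to $\mathcal E=\sum_{k<n}\A^k/k!$. A modest goal would be to shrink an entry of $\mathcal E$ by one percent whenever it is at least a hundred times too wide. The next result shows that even this is hard under the Unique Games Conjecture~\cite{Khot}. Its proof places copies of the bilinear construction of~\cite{Gold} in series. Unlike those of Section~\ref{sec beyond}, these instances have $T^*=0$.

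\begin{theorem}\label{th ia}
Assume the Unique Games Conjecture and fix $\varepsilon\in(0,1/2)$. Given a triangular $\A$ with $\mathcal E_{n1}=[-\rho,\rho]$ and $\rho>0$, it is NP-hard to distinguish $H_{n1}(1)\subseteq\varepsilon\,\mathcal E_{n1}$ from $H_{n1}(1)\supseteq(1-\varepsilon)\mathcal E_{n1}$.
\end{theorem}
\begin{proof}
Let $\mu$ be the maximum cut of a graph with nonnegative edge weights $w_e$ summing to $1$. Under the conjecture, for fixed $\phi\in(0,\pi/2)$ and small $\delta>0$, it is NP-hard to distinguish $\mu\ge(1+\cos\phi)/2-\delta$ from $\mu\le1-\phi/\pi+\delta$~\cite{KKMO,MOO}. In particular, for small fixed $\phi$ it is NP-hard to distinguish $\mu\ge1-\phi^2$ from $\mu\le1-\phi/4$.

Let $B$ have one row $\frac{w_e}2(e_a-e_b)^\top$ for each edge $e=\{a,b\}$. The magnitudes of its entries sum to $1$, and $v^\top Bu$ ranges over $[-\mu,\mu]$ when $u$ and $v$ have entries in $[-1,1]$. Consider $\dot o_0=0$ and, for $l=1,\dots,k$,
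\[
\dot y^l=u^l(t)\,o_{l-1},\qquad\dot z^l=By^l,\qquad\dot o_l=v^l(t)^\top z^l,
\]
where all entries of $u^l$ and $v^l$ range over $[-1,1]$, the first state is $o_0$ and the last is $o_k$.

Only the power $\A^{3k}$ contributes to $\mathcal E_{n1}$, and interval arithmetic evaluates each stage as $[-1,1]$. Hence $\rho=1/(3k)!$. On the other hand,
\[
S_{n1}(1)=\int_{0\le t_1\le\dots\le t_{3k}\le1}\ \prod_{l=1}^kv^l(t_{3l})^\top Bu^l(t_{3l-2})\,dt,
\]
so $H_{n1}(1)=\mu^k\mathcal E_{n1}$. With $\phi=k^{-3/4}$, the two cases give $\mu^k\ge1-k^{-1/2}$ and $\mu^k\le\exp(-k^{1/4}/4)$. A large enough constant $k$ completes the proof.
\end{proof}

\section{Traffic network example}\label{sec traffic}
In the network of \cite[Section~VI-A]{MCA}, link $1$ feeds the two branches $2,4,\dots$ and $3,5,\dots$, with $n\ge3$ links in total. With time measured in units of $30$ seconds, the dynamics are
\begin{align*}
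\dot x_1&=p-F_1,\\
\dot x_i&=F_1/2-F_i\quad(i=2,3),\\
\dot x_i&=\beta F_{i-2}-F_i\quad(i\ge4),
\end{align*}
where $F_1=\min(c,vx_1,2w(\bar x-x_2),2w(\bar x-x_3))$ and $F_i=\min(c,vx_i,\frac w\beta(\bar x-x_{i+2}))$ for $i\ge2$. The last term of $F_i$ is omitted at the end of a branch. The constants are $c=40$, $v=1/2$, $w=1/6$, $\bar x=320$ and $\beta=3/4$.

For $n=3$ and $n=11$, sign-stability at $30$ seconds was observed in~\cite{MCA} by sampling, and interval arithmetic failed to confirm it. Such junctions are known to be monotone for an order based on cumulative flows~\cite{SL}, which does not determine the signs of the sensitivities of individual densities.

On the initial interval $[20,300]^n$ of the $11$-link experiment, every method using only an interval Jacobian must fail. The Jacobian in $x$ vanishes when all densities equal $100$. Elsewhere in this interval, its entries $(3,2)$, $(1,2)$ and $(3,1)$ take the values $-w$, $2w$ and $v/2$. Keeping only the first of these entries, or only the other two, shows that $H_{32}(T)$ contains both $-wT$ and $vwT^2/2$ for every $T>0$.

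We therefore retain the rank-one structure of the Jacobian, as is done for reaction networks in~\cite{Giordano}. Let $\pi(i)$ be the parent of link $i$, meaning the link that feeds it, with $\pi(1)=0$. Rescale the variations as $y_0=\delta p$, $y_1=\delta x_1$ and $y_i=2\beta^{1-\lfloor i/2\rfloor}\delta x_i$ for $i\ge2$. They satisfy $\dot y_0=0$ and, for $i\ge1$,
\begin{equation}\label{eq var}
\dot y_i=J_{\pi(i)}-J_i,\qquad J_i=\alpha_iy_i-\sum_{l:\,\pi(l)=i}\omega_ly_l,
\end{equation}
with $J_0=y_0$, $\alpha_i\in[0,v]$ and $\omega_l\in[0,w]$. Letting these coefficients vary independently gives a family (\ref{eq fam}) with $V=I$ and $U=[I,b_1,\dots,b_n]$, where $b_k=-e_k+\sum_{l:\,\pi(l)=k}e_l$.

\begin{theorem}\label{th traffic}
For every $n\ge3$, this family has horizon $T^*=\frac32\ln3$, that is, $45\ln3\approx49.4$ seconds. For every sampling time up to this horizon and all intervals of initial densities and constant inflows, six simulations give the smallest interval containing the reachable set of the network.
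\end{theorem}
\begin{proof}
Let $D_i$ consist of link $i$ and all links downstream of it. Index the columns of $G$ by the columns $u$ of $U$, so that $G_{iu}$ is the coordinate $y_i$ of the solution with $y(0)=u$. For $i\ge1$, set $\sigma(i,e_j)=-1$ if $i$ and $j$ lie on different branches, and $\sigma(i,b_j)=-1$ if $j\in D_i$. All other signs are $+1$. Row $0$ of $G$ is constant and nonnegative.

Fix $i\ge1$ and $u$, and say that link $k$ \emph{agrees} if $\sigma(k,u)=\sigma(i,u)$. At the vertex defining $h_{iu}$:
\begin{itemize}
\item $\alpha_k=v$ if $k\in D_i$ and $k$ agrees, or if $k\notin D_i$ and $k$ disagrees; otherwise $\alpha_k=0$;
\item $\omega_l=0$ if $\pi(l)\in D_i$ and $l$ agrees, or if $\pi(l)\notin D_i$ and $l$ disagrees; otherwise $\omega_l=w$.
\end{itemize}
A link $k$ influences its children only through $\alpha_k$, and its parent and sibling only through $\omega_k$. There are four cases.

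1) Let $u_i=0$ and $(i,u)\ne(1,e_0)$. If $u$ is supported in $D_l$ for a child or sibling $l$ of $i$, then $\omega_l=0$ and $y$ remains supported in $D_l$. Otherwise $i\ge2$ and $\alpha_{\pi(i)}=0$. For $i\ge4$, nothing then enters $D_i$. For $i\le3$, we have $u\in\{e_0,e_1\}$ and nothing enters either branch. In all these situations, $y_i\equiv0$.

2) Let $u=e_i$ or $(i,u)=(1,e_0)$. All influences of other links on $i$ vanish, so $y_i\ge0$.

3) Let $u=b_i$ and put $a=-y_i$. Each child $l$ of $i$ has $\alpha_l=0$, so the links below the children stay at zero. If $i=1$, then $a=y_2=y_3=e^{-(v+2w)t}$. If $i$ ends a branch, then $a=e^{-(v+w)t}$. Otherwise, with $z=y_{i+2}$,
\[
\dot a=-(v+w)a-wz,\qquad\dot z=-va-wz,
\]
and $r=a/z$ satisfies $\dot r=-w-vr(1-r)$.

4) Let $u=b_j$ with $j=\pi(i)\ge1$, and put $a=-y_j$, $z=y_i$ and $r=z/a$. If $j\ge2$, then $\omega_j=0$ and
\[
\dot a=-va-wz,\qquad\dot z=\dot a-vz,
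\]
so $\dot r=-v-wr(1-r)$. If $j=1$, the sibling of $i$ has value $a$ and
\[
\dot a=-(v+w)a-wz,\qquad\dot z=\dot a-vz,
\]
so $\dot r=-(v+w)+wr^2=-(4-r^2)/6$.

In each of the three equations for $r$, we have $r(0)=1$, and the denominator of $r$ stays positive while $r$ is finite. Thus $h_{iu}$ has the sign of $r$. On $[0,1]$ all three right sides are negative and the last one is the smallest. The first sign change therefore occurs at time
\[
\int_0^1\frac{6\,dr}{4-r^2}=\tfrac32\ln3.
\]
By Theorem~\ref{th vertex}, the pattern is valid up to this time. No pattern is valid for longer, since the last solution changes sign.

The vector field of the network is Lipschitz and piecewise affine. After the rescaling, the Jacobians of its mollifications lie in the same convex family, and their flows converge to its flow. For $T\le T^*$, each $\Phi_i(T;\cdot)$ is thus monotone in each initial density and in $p$, in the directions $\sigma(i,e_j)$. These signs have only three distinct rows, one for link $1$ and one for each branch. Each row needs two simulations.
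\end{proof}

The horizon in Theorem~\ref{th traffic} is exact for the family (\ref{eq var}). The network itself may remain sign-stable for longer, since its coefficients do not vary independently.

\section{Conclusion}
This paper locates a sharp threshold for deriving sensitivity bounds from an interval Jacobian. Up to the sign-stability horizon, $2n^2$ matrix exponentials give the best possible bounds. Beyond it by any fixed fraction, constant-factor approximation is NP-hard, already for triangular matrices. The threshold also applies to the reachable intervals of cubic systems.

These lower bounds concern the worst case, and the traffic example shows that additional structure can lengthen the horizon. For matrices that are not triangular, computing $T^*$ requires locating the first sign change of $n^2$ exponential polynomials, for which we claim no exact polynomial-time algorithm. Two questions left open here are how fast the best approximation factor grows with $n$ just beyond the horizon, and whether the gap of Theorem~\ref{th ia} already appears there.

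\end{document}
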